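# Short Proofs for Model-Checking Strategy Hyperproperties in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, Löding and Ábrahám introduced the hyperlogic HyperSt² for turn-based stochastic games and classified its model-checking problem. We give short proofs of their classification, for finite games with rational probabilities. The problem is undecidable over general strategies and decidable over strategies with bounded memory. Over memoryless deterministic strategies it is in EXPTIME and PSPACE-hard, and it is PSPACE-complete for each fixed positive number of state quantifiers. The proofs use no earlier result on probabilistic logics. A separate argument shows that, over deterministic strategies with a fixed memory bound, the problem is PSPACE-complete even when the number of state quantifiers is unbounded. This answers a question left open by these authors.

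## 1 Introduction

A *hyperproperty* relates several executions of a system [9]. In a stochastic game, an execution is determined by a starting state and one strategy for each agent. The logic HyperSt² of Gerlach, Löding and Ábrahám [12] quantifies over both, and compares probabilities of events in several independent executions.

*Example 1.* The formula

$$\forall\hat s\,\forall\hat s'\ \langle\!\langle 1\rangle\!\rangle_{\hat s,\hat s'}\ \|2\|_{\hat s}\ \|2\|_{\hat s'}\ \ \mathbb P\big(\Diamond(\hat s=\hat s')\big)\ge \tfrac12$$

says that, for any two starting states, agent 1 has one strategy that makes the two plays meet with probability at least $1/2$, whatever agent 2 does in each of them. The event concerns both plays at once, so it is evaluated in a product of Markov chains.

The main result of [12] is a classification of the model-checking problem by strategy class (Theorems 3–6 there). We reprove all four parts of it.

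*Related Work.* In [12], undecidability is imported from strategy synthesis for PCTL [7]. Decidability is shown by an SMT encoding given in five algorithms. The EXPTIME bound comes from an inductive running-time estimate. The PSPACE bound for a fixed number of state quantifiers comes from a second induction, which assigns levels of the polynomial hierarchy to formulas, following the treatment of Stochastic Game Logic (SGL) [3]. The lower bounds are imported from HyperPCTL [1] and SGL. Fragments of probabilistic hyperlogics with more efficient algorithms are studied in [13].

Several ideas below are known. Encoding Post's correspondence problem by digits of probabilities is classical for probabilistic automata (see [15]). Hyperlogics have been used to force blind strategies in [10,16]. Translations into real arithmetic appear for other strategy logics in [2,3], and a reduction from quantified Boolean formulas appears in [3]. Hitting probabilities can be computed in polylogarithmic space [6,18], which was applied to exponentially large chains in [8]. Our appendix uses Berkowitz's approach to determinants [5] and arithmetic circuits of polynomial depth, as in [14].

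*Contributions.* We write the semantics in terms of one Markov chain on *configurations*, and then simplify the proofs as follows.

- One space bound for exhaustive search replaces both complexity inductions. The search is essentially that of [12], but its analysis needs no oracles and no polynomial hierarchy.
- One first-order formula for a least solution replaces the SMT encoding and its auxiliary ranking variables.
- Two small explicit games replace the three imported hardness results.

Besides elementary probability and linear algebra, we use only four classical facts, listed in Section 2. In addition, Theorem 5 gives a PSPACE bound for any number of state quantifiers, over deterministic strategies with a fixed memory bound. Its memoryless case is an open problem of [12]. The other theorems do not depend on it.

*Organization.* Section 2 fixes notation and Section 3 recalls the logic. Section 4 proves the classification, and Section 5 concludes. Appendix A proves Theorem 5.

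## 2 Preliminaries

**Definition 1.** A *turn-based stochastic game* $\mathcal G$ consists of finite sets $Ags$ of agents, $S$ of states and $Act$ of actions, a partition $S=\bigcup_{g\in Ags}S_g$, and a labeling $L$ of states by sets of atomic propositions. Each state $s$ has a non-empty set $Act(s)$ of enabled actions, and each $a\in Act(s)$ has a rational distribution $\mathbf P(s,a,\cdot)$ on $S$. Agent $g$ *owns* the states in $S_g$.

**Definition 2.** Let $K$ be a set of *modes* and $A\subseteq Ags$. An *$A$-strategy* consists of functions $init\colon S\to K$ and $mode\colon K\times S\to K$, together with a distribution $act(q,s,\cdot)$ on $Act(s)$ for each $q\in K$ and each state $s$ owned by a member of $A$.

For general strategies we take $K=\{1,2,\dots\}$. For *$k$-memory* strategies we take $K=\{1,\dots,k\}$. This loses nothing, since modes may go unused. A strategy is *memoryless* if $k=1$, and *deterministic* if $act$ takes only the values 0 and 1.

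We use the following facts.

- **(F1)** It is undecidable whether, given non-empty words $w_{i,j}\in\{1,2\}^+$ for $i\in\{1,2\}$ and $1\le j\le r$, some non-empty sequence $j_1\dots j_\ell$ satisfies $w_{1,j_1}\cdots w_{1,j_\ell}=w_{2,j_1}\cdots w_{2,j_\ell}$ [17].
- **(F2)** The first-order theory of $(\mathbb R,+,\cdot,\le)$ is decidable [20].
- **(F3)** Truth of quantified Boolean formulas is PSPACE-hard [19].
- **(F4)** Non-singular rational linear systems can be solved exactly in polynomial time [11].

## 3 The Hyperlogic HyperSt²

### 3.1 Syntax

A sentence has the form $\varphi=Q_1\hat s_1\dots Q_n\hat s_n.\,\psi$ with $Q_i\in\{\exists,\forall\}$. Formulas $\psi$ and probability expressions $\theta$ are given by

$$\begin{aligned}
\psi&::=\top\mid \mathsf p_{\hat s_i}\mid \hat s_i=\hat s_j\mid\neg\psi\mid\psi\wedge\psi\mid\theta\sim\theta\mid\langle\!\langle A\rangle\!\rangle_R\,\psi,\\
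\theta&::=c\mid\theta+\theta\mid\theta-\theta\mid\theta\cdot\theta\mid\mathbb P(\bigcirc\psi)\mid\mathbb P(\psi\,\mathsf U\,\psi).
\end{aligned}$$

Here $\mathsf p$ is an atomic proposition, $c\in\mathbb Q$, ${\sim}\in\{<,\le,=,\ge,>\}$, $A\subseteq Ags$ and $R\subseteq\{\hat s_1,\dots,\hat s_n\}$. The arithmetic operations are those named in [12]. We write $\|A\|_R\,\psi$ for $\neg\langle\!\langle A\rangle\!\rangle_R\neg\psi$, and $\Diamond\psi$ for $\top\,\mathsf U\,\psi$. Sentences must be *well-formed*: every $\mathbb P$ lies in the scope of a strategy quantifier for each pair of a state variable and an agent.

### 3.2 Semantics

A *slot* is a pair $(i,g)$ with $1\le i\le n$ and $g\in Ags$. A *profile* $\sigma$ gives each slot the functions $mode_{i,g}$ and $act_{i,g}$ of a $\{g\}$-strategy. A *configuration* $u$ consists of states $s_1,\dots,s_n$ and a current mode $q_{i,g}$ for each slot. Let $U$ be the set of configurations.

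A profile defines a Markov chain $P_\sigma$ on $U$. In one step, each mode $q_{i,g}$ becomes $mode_{i,g}(q_{i,g},s_i)$. Independently for each $i$, the state $s_i$ moves to $s'$ with probability

$$\sum_{a\in Act(s_i)}act_{i,g}(q_{i,g},s_i,a)\,\mathbf P(s_i,a,s'),\qquad\text{where $g$ owns $s_i$.}$$

Formulas and expressions are evaluated at pairs $(\sigma,u)$. Atomic formulas refer to the states of $u$. Boolean operators, arithmetic and comparisons have their usual meaning. The remaining cases are as follows.

- $\langle\!\langle A\rangle\!\rangle_R\,\psi$ holds if, for some $A$-strategy $\alpha$ of the class under consideration, $\psi$ holds after *installing* $\alpha$. This gives each slot $(i,g)$ with $\hat s_i\in R$ and $g\in A$ the functions $mode$ and $act$ of $\alpha$, and the current mode $init(s_i)$.
- $\mathbb P(\bigcirc\psi)$ is the probability that $\psi$ holds at $(\sigma,u_1)$, where $u_0u_1\dots$ is a path of $P_\sigma$ from $u_0=u$.
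- $\mathbb P(\psi_1\,\mathsf U\,\psi_2)$ is the probability that, for some $j$, $\psi_2$ holds at $(\sigma,u_j)$ and $\psi_1$ holds at $(\sigma,u_i)$ for all $i<j$.

Finally, $\mathcal G\models\varphi$ if $\psi$ holds when $s_1,\dots,s_n$ are quantified as in the prefix. The initial profile and modes are irrelevant by well-formedness, so we fix a memoryless deterministic profile and set all modes to 1.

This is the semantics of [12] with different bookkeeping. There, a temporal operator shifts a strategy by making its current mode the initial one. We store that mode in $u$ instead.

The *model-checking problem* asks whether $\mathcal G\models\varphi$, given $\mathcal G$ and $\varphi$ with all numbers in binary. We write $m$ for the input length.

Suppose now that $K$ is finite, and fix $\sigma$. Let $\chi_\psi\in\{0,1\}^U$ be the vector of truth values of $\psi$. The values of $\mathbb P(\bigcirc\psi)$ form the vector $P_\sigma\chi_\psi$. For Until we need a textbook observation (cf. [4, Sect. 10.1]).

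**Lemma 1.** *Let $x$ be the vector of values of $\mathbb P(\psi_1\,\mathsf U\,\psi_2)$. Put $b=\chi_{\psi_2}$ and $B=\mathrm{diag}(\chi_{\psi_1\wedge\neg\psi_2})P_\sigma$. Let $h\in\{0,1\}^U$ mark the configurations from which some $v$ with $b_v=1$ is reachable along positive entries of $B$. Then*

1. *$x$ is the least non-negative solution of $x=b+Bx$, and*
2. *$x$ is the unique solution of $x=b+\mathrm{diag}(h)Bx$.*

*Proof.* Splitting by the first time at which $\psi_2$ holds gives $x=\sum_{j\ge0}B^jb$. So $x=b+Bx$, and every non-negative solution dominates every partial sum. This proves (1).

If $h_u=0$, then $x_u=b_u=0$, so $x$ also solves the system in (2). For uniqueness, suppose that $y=\mathrm{diag}(h)By\ne0$, and let $|y_u|$ be maximal. Then $h_u=1$, $b_u=0$, and $y_u$ is a weighted average of $y$ over the successors of $u$. Hence $|y|$ is maximal at all these successors too. By induction, $b$ vanishes on everything reachable from $u$, contradicting $h_u=1$. ∎

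## 4 Model-checking

**Theorem 1.** *Over general strategies, model-checking HyperSt² is undecidable, even for one agent and two state quantifiers.*

*Proof.* Take an instance of (F1). For a word $w=c_1\dots c_e$ over $\{1,2\}$, put $val(w)=\sum_\nu c_\nu3^{-\nu}$. This map is injective, since no digit is 0. It satisfies

$$val(w)+3^{-|w|}\le1\qquad\text{and}\qquad val(ww')=val(w)+3^{-|w|}val(w').$$

The game has states $win$, $lose$, and $(i,j)$ for $i\in\{1,2\}$ and $j\in\{0,\dots,r,\#\}$. The states $win$, $lose$ and $(i,\#)$ are absorbing. In every other state $(i,j)$ the agent has these actions:

- Action $j'\in\{1,\dots,r\}$ leads to $(i,j')$ with probability $3^{-|w_{i,j'}|}$, to $win$ with probability $val(w_{i,j'})$, and to $lose$ otherwise.
- If $j\neq0$, action $\#$ leads to $(i,\#)$.

Label $(i,j)$ by $\mathsf p^j$, label $(i,0)$ also by $\mathsf{init}^i$, and label $win$ by $\mathsf t$. Consider the sentence

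$$\begin{aligned}
\exists\hat s_1\exists\hat s_2\ \langle\!\langle1\rangle\!\rangle_{\hat s_1}\langle\!\langle1\rangle\!\rangle_{\hat s_2}\Big[\ &\mathsf{init}^1_{\hat s_1}\wedge\mathsf{init}^2_{\hat s_2}\ \wedge\ \mathbb P\big(\Diamond\textstyle\bigvee_{j\ne j'}(\mathsf p^j_{\hat s_1}\wedge\mathsf p^{j'}_{\hat s_2})\big)=0\\
&\wedge\ \mathbb P\big(\Diamond(\mathsf p^\#_{\hat s_1}\wedge\mathsf p^\#_{\hat s_2})\big)>0\ \wedge\ \mathbb P(\Diamond\mathsf t_{\hat s_1})=\mathbb P(\Diamond\mathsf t_{\hat s_2})\ \Big].
\end{aligned}$$

If the play from $(i,0)$ uses the actions $j_1,\dots,j_\ell,\#$ until it is absorbed, it reaches $win$ with probability $val(w_{i,j_1}\cdots w_{i,j_\ell})$. So a solution of the instance yields witnesses for the sentence.

Conversely, suppose the sentence holds. By the first two comparisons, there is a sequence $0,j_1,\dots,j_\ell,\#$ with $\ell\ge1$ that both plays traverse with positive probability. Suppose one play, after some proper prefix of this sequence, chooses an action other than the next entry with positive probability. Then it enters a state with a different index with positive probability. Independently, the other play follows the sequence with positive probability. This violates the first comparison.

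So both plays use $j_1,\dots,j_\ell,\#$ until they are absorbed. By the last comparison and the injectivity of $val$, the sequence $j_1\dots j_\ell$ solves the instance. ∎

**Theorem 2.** *For every $k\ge1$, model-checking HyperSt² over probabilistic $k$-memory strategies is decidable.*

*Proof.* The set $U$ is finite, and there are finitely many functions $init$ and $mode$. Once the $mode$ functions of $\sigma$ are fixed, the entries of $P_\sigma$ are polynomials in the vector $y$ of its action probabilities.

For every choice of these functions and every $u$, we construct first-order formulas over the reals that express "$\psi$ holds at $(\sigma,u)$" in terms of $y$, and "$\theta$ has value $z$ at $(\sigma,u)$" in terms of $y$ and $z$. We use induction on $\psi$ and $\theta$. Atomic formulas, Boolean operators, arithmetic and comparisons are immediate.

A strategy quantifier becomes a finite disjunction over $init$ and $mode$, followed by existential quantifiers for the action probabilities, which are required to form distributions.

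For the temporal operators, the induction hypothesis defines the truth vectors of the operands as functions of $y$. So the entries of $P_\sigma\chi_\psi$ are definable, which handles Next. The condition $\mathrm{Sol}(x):=(x\ge0\wedge x=b+Bx)$ is definable as well. By Lemma 1(1), Until has value $z$ at $u$ exactly if

$$\exists x\,\big(\mathrm{Sol}(x)\wedge z=x_u\big)\ \wedge\ \forall x\,\big(\mathrm{Sol}(x)\Rightarrow z\le x_u\big).$$

State quantifiers become finite disjunctions and conjunctions. The resulting sentence is decided by (F2). ∎

The two complexity theorems follow from one upper bound and one lower bound.

**Lemma 2.** *Over memoryless deterministic strategies, model-checking HyperSt² is possible in time $2^{\mathrm{poly}(m)}$ and space $\mathrm{poly}(m,|S|^n)$.*

*Proof.* Here $U=S^n$, and installing a strategy changes only $\sigma$. Put $N=|S|^n$. Given $\sigma$ and a subformula or expression, we recursively compute the vector of its values on $U$.

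- For a strategy quantifier, install the at most $|Act|^{|S|}$ strategies one after another. Keep only the componentwise disjunction of the vectors returned so far.
- For any other operator, compute the vectors of its operands and combine them. For Next, multiply by $P_\sigma$. For Until, find $h$ by graph search and solve the system of Lemma 1(2) by (F4). All other cases are componentwise.

The state quantifiers are then evaluated on the final vector.

A value of $\mathbb P(\cdot)$ is computed from $P_\sigma$ and 0/1-vectors alone. It therefore has $\mathrm{poly}(m,N)$ bits, regardless of nesting. An expression combines $O(m)$ such values and constants, so the same holds for its value. Thus each call needs $\mathrm{poly}(m,N)$ space of its own, and $\mathrm{poly}(m,N)$ time before, between and after its subcalls.

The recursion has depth $O(m)$, which gives the space bound. Both its branching degree and $N$ are at most $2^{m^2}$, which gives the time bound. ∎

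**Lemma 3.** *Fix $n\ge1$ and a strategy class that contains the memoryless deterministic strategies. Over this class, model-checking sentences with $n$ state quantifiers is PSPACE-hard.*

*Proof.* Let $Q_1x_1\dots Q_rx_r.\,\beta$ be a quantified Boolean formula. The game has agents $1,\dots,r$ and states $v_1,\dots,v_{r+1},w_1,\dots,w_r$, each labeled by its name. For $i\le r$, agent $i$ owns $v_i$ and moves from it to $w_i$ or to $v_{i+1}$. The other states belong to agent 1 and have one action: $w_i$ moves to $v_{i+1}$, and $v_{r+1}$ loops.

Let $R=\{\hat s_1,\dots,\hat s_n\}$. Let $H_i$ be $\langle\!\langle i\rangle\!\rangle_R$ if $Q_i=\exists$, and $\|i\|_R$ otherwise. Obtain $\beta'$ from $\beta$ by replacing each $x_i$ with $\mathbb P(\Diamond(w_i)_{\hat s_1})>0$. Consider

$$\exists\hat s_1\dots\exists\hat s_n.\ (v_1)_{\hat s_1}\wedge H_1\cdots H_r\,\beta'.$$

From $v_1$, the truth value of the $i$-th comparison depends only on the strategies of agents $1,\dots,i$. The play surely visits $v_i$. So, whatever the earlier agents do, agent $i$ can give this comparison either truth value by a memoryless deterministic strategy. Hence $H_i$ acts exactly like $Q_ix_i$, and the sentence holds if and only if the Boolean formula is true. Now apply (F3). ∎

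**Theorem 3.** *Over memoryless deterministic strategies, model-checking HyperSt² is in EXPTIME and PSPACE-hard.*

*Proof.* Combine the time bound of Lemma 2 with Lemma 3. ∎

**Theorem 4.** *For every fixed $n\ge1$, model-checking HyperSt² sentences with $n$ state quantifiers over memoryless deterministic strategies is PSPACE-complete.*

*Proof.* For fixed $n$, the space bound of Lemma 2 is polynomial. Lemma 3 gives hardness. ∎

For $n=0$ the upper bound still holds. There are then no plays and the problem is in P, so the hardness claim of [12] must also be read with $n\ge1$.

This completes the classification of [12]. Its authors ask whether PSPACE membership survives when $n$ is part of the input. It does.

**Theorem 5.** *For every fixed $k\ge1$, model-checking HyperSt² over deterministic $k$-memory strategies is PSPACE-complete, with no bound on the number of state quantifiers.*

The idea is to recompute individual bits of the vectors in Lemma 2 on demand, instead of storing the vectors. The full proof is in Appendix A.

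## 5 Conclusion

The decidability and complexity upper bounds of [12] follow from the linear equations of Lemma 1. One either defines their solution in real arithmetic or computes it during a depth-first search. The undecidability and hardness results follow from two explicit games. By Theorem 5, the problem over memoryless deterministic strategies is not EXPTIME-hard unless PSPACE = EXPTIME. We have not determined the exact complexity over probabilistic strategies with bounded memory.

## A Any Number of State Quantifiers (Theorem 5 from Section 4)

We express the model-checking problem as an integer circuit of exponential size and polynomial depth. The two lemmas below are known in substance [5,14]; we prove them for completeness.

A *shallow circuit* for an input of length $m$ is an acyclic circuit whose depth, and the lengths of whose gate names, are at most a polynomial $p=p(m)$. Each gate is one of the following:

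- an integer constant of absolute value at most $2^p$;
- a sum $\sum_{\nu=1}^T a_\nu a'_\nu$ of products of gates, with $T\le2^p$;
- a test $[a>0]\in\{0,1\}$ of a gate $a$.

The circuit must be *uniform*: from the input, a gate name and $\nu$, one can compute in polynomial time the type of the gate, its constant or $T$, and the names of its relevant predecessors.

**Lemma 4.** *Any given test gate of a shallow circuit can be evaluated in polynomial space.*

*Proof.* By induction, a gate of height $\eta$ has absolute value at most $2^{(2^{\eta+1}-1)p}$. So all absolute values are below $2^\Lambda$, where $\Lambda=2^{p+1}p$. Let $a[0],\dots,a[\Lambda]$ be the bits of the residue of $a$ modulo $2^{\Lambda+1}$. We compute a requested bit of a requested gate recursively.

Constants are immediate. For a test, $a>0$ holds exactly if $a[\Lambda]=0$ and some bit of $a$ is 1. For a sum, use schoolbook arithmetic. Starting from $e_{-1}=0$, compute successively

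$$e_j=\lfloor e_{j-1}/2\rfloor+\sum_{\nu=1}^T\sum_{i=0}^j a_\nu[i]\,a'_\nu[j-i].$$

Bit $j$ of the sum is $e_j\bmod2$. Since $e_j\le2T(\Lambda+1)$, each call stores only a constant number of gate names and $O(p)$-bit counters. The recursion has depth at most $p$. ∎

**Lemma 5.** *Given gates for the entries of an $N\times N$ matrix $M$, the powers $M^j$ for $j\le N$ and $\det M$ can be computed uniformly in additional depth $O(\log 2N)$, with $O(\log 2N)$ additional bits in the gate names.*

*Proof.* For powers, use $M^j=M^{\lfloor j/2\rfloor}M^{\lceil j/2\rceil}$ for $j\ge2$.

For the determinant, let $M_i$ be the leading $i\times i$ submatrix, and write

$$M_i=\begin{pmatrix}M_{i-1}&c_i\\ r_i&\mu_i\end{pmatrix}.$$

Over formal power series in $z$, the matrix $I-zM_{i-1}$ has inverse $\sum_jz^jM_{i-1}^j$. Block elimination gives $\det(I-zM_i)=\det(I-zM_{i-1})\,f_i$, where

$$f_i=1-\mu_iz-\sum_{j\ge0}(r_iM_{i-1}^jc_i)\,z^{j+2}.$$

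For $i=1$, the sum is zero and the empty determinant is 1. Hence $(-1)^N\det M$ is the coefficient of $z^N$ in $f_1\cdots f_N$.

Only coefficients of degree at most $N$ matter, and those of $f_i$ are obtained from matrix powers. Each coefficient of a product of two series is one sum gate, so we multiply the $f_i$ along a balanced binary tree. Every new gate is named by its role and a constant number of indices in $\{0,\dots,N\}$, from which its predecessors can be read off. ∎

*Proof of Theorem 5.* Hardness is Lemma 3. For membership we construct a shallow circuit.

Deterministic $k$-memory strategies, profiles and configurations are tuples of polynomial length, which we number in mixed radix. In particular, $N=|U|=|S|^nk^{n|Ags|}$ is at most $2^{\mathrm{poly}(m)}$. Let $d$ be the product of the denominators of all transition probabilities, and put $D=d^n$. Then $W_\sigma=DP_\sigma$ is an integer matrix whose entries are computable in polynomial time. We use these entries as constants.

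For each $(\sigma,u)$, every subformula gets a gate for its truth value. Every expression gets two gates, for a numerator and a non-zero denominator of its value.

- Atomic formulas are constants. Negation is $1-a$, and conjunction is a product.
- An existential quantifier, over states or strategies, is a test $[\sum_\nu a_\nu>0]$, where the sum ranges over all its instances. Universal quantifiers are dual.
- Rational constants and arithmetic follow the rules for fractions, without cancellation.
- If $\theta_1-\theta_2=a/a'$, then $\theta_1\sim\theta_2$ is a Boolean combination of $[aa'>0]$ and $[-aa'>0]$.
- Next has numerator $(W_\sigma\chi_\psi)_u$ and denominator $D$.
- For Until, use the notation of Lemma 1 and put $C=DB=\mathrm{diag}(\chi_{\psi_1\wedge\neg\psi_2})W_\sigma$. Then $h_u=[((I+C)^Nb)_u>0]$. By Lemma 1(2), the matrix $M=DI-\mathrm{diag}(h)C$ is invertible and $Mx=Db$. By Cramer's rule, $x_u=\det M^{(u)}/\det M$, where $M^{(u)}$ is $M$ with column $u$ replaced by $Db$.

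By Lemma 5, each node of the syntax tree adds depth $O(\log 2N)$, so the total depth is polynomial. A gate is named by a node of the syntax tree, a profile, a configuration and $O(\log 2N)$ further bits. The rules above give its predecessors in polynomial time. The circuit is therefore shallow, and Lemma 4 evaluates its output in polynomial space. ∎
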